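\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\title{\Large The Tail of the Kernel Decides the Complexity of\\ Submodular Data Summarization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Facility location summarizes a dataset by $k$ representatives, and the benefit of a representative is usually a decreasing function $f$ of a distance. In high dimension, the guarantee available for such instances has been the generic ratio $1-1/e$. We show that one number, $c=\inf_r f(3r)/f(r)$, governs both the achievable ratio and the running time. When $c\le 1/7$, which covers every kernel with at least quadratic decay, the approximation threshold in metric spaces is exactly $1-(1-c)/e$. For the Cauchy kernel this is about $0.673$, and on Euclidean data we come arbitrarily close to it in truly subquadratic time for every $k$. We then classify all kernels. If $c>0$, the ratio $1-1/e$ can be beaten, and a constant factor is achievable in time arbitrarily close to linear. If $c=0$, as for the RBF kernel, beating $1-1/e$ is NP-hard, and under the Hitting Set Conjecture no truly subquadratic algorithm achieves any constant factor. Both lower bounds also hold for dot products and cosine similarity.
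\end{abstract}

\section{Introduction}

An instance of facility location consists of a set $V$ of $n$ candidates, a set $I$ of $m$ clients, a budget $k\le n$, and a nonnegative \emph{benefit} $C_{iv}$ for each client $i$ and candidate $v$. The task is to find a set $A\subseteq V$ of at most $k$ candidates that maximizes
\begin{equation}\label{obj}
F(A)=\sum_{i\in I}\max_{v\in A}C_{iv}.
\end{equation}
We write $\OPT$ for the maximum. In a \emph{summarization instance}, $I=V$ is a dataset and $A$ is its summary.

The function $F$ is monotone and submodular. The greedy algorithm achieves the ratio $1-1/e$ \cite{cfn}, and for arbitrary benefits it is NP-hard to do better \cite{feige}. On large datasets the main expense is computing the $nm$ benefits. Following Wei et al.\ \cite{wei}, Lindgren, Wu and Dimakis \cite{lwd} showed that roughly $n/k$ nearest neighbors per client suffice, and proposed finding them with locality sensitive hashing (LSH). This works well in their experiments, but they note that the hashing step has no a priori bound on its running time.

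Benefits in applications are far from arbitrary. Typically $C_{iv}=f(\dist(i,v))$ for a metric $\dist$ and a fixed function $f$. This raises two questions. Is $1-1/e$ still the right ratio? And for which $f$ can hashing, or any other method, provably avoid quadratic time? Both answers depend on the same parameter.

\begin{definition}
A \emph{kernel} is a nonincreasing, left-continuous function $f:[0,\infty)\to[0,1]$ with $f(0)=1$ that is positive at some $r>0$. Its \emph{tail ratio} $c$ is the largest number such that $f(3r)\ge c f(r)$ for all $r$. The kernel is \emph{heavy-tailed} if $c>0$ and \emph{light-tailed} if $c=0$.
\end{definition}

The RBF kernel $e^{-r^2}$, the Laplace kernel $e^{-r}$ and all compactly supported kernels are light-tailed. The Cauchy kernel $1/(1+r^2)$ has $c=1/9$, and its $a$-th power has $c=9^{-a}$. Every kernel with $f(r)=O(r^{-2})$ has $c\le 1/9$. We treat $f$ as fixed, assume that it can be evaluated at unit cost, and put
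\[
\rho(c)=1-\frac{1-\min\{c,1/7\}}{e}.
\]

\textbf{Our Contributions:}
\begin{itemize}
\item We give a deterministic $\rho(c)$-approximation for every kernel and every metric. For $c\le1/7$ this is optimal unless $\mathrm P=\mathrm{NP}$. To our knowledge, no ratio above $1-1/e$ was known for the Cauchy kernel or its powers in general metrics or in high dimension.
\item For heavy-tailed kernels on Euclidean data, we give an LSH algorithm whose running time bound includes all similarity computations. For kernels such as the Cauchy kernel it attains $\rho(c)-\eps$ in time about $(n+m)k^{1-\delta}$, with $\delta=\delta(\eps)>0$. It is thus both polynomially faster than greedy and better in the worst case.
\item For light-tailed kernels, dot products and cosine similarity, we show that any constant factor requires time about $nk$ under the Hitting Set Conjecture, even on summarization instances. This covers all three vector similarities listed in \cite{lwd}.
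\end{itemize}

The main new ingredient is an inequality for a simple rounding scheme. If the scheme has some chance of missing a ball of radius $3r$, then it hits the concentric ball of radius $r$ with a proportional bonus over the usual $1-1/e$ bound.

\section{Related Work}

Objective \eqref{obj} with a decaying kernel is known in operations research as gradual covering or distance-decay location; see \cite{he}. Backurs and Har-Peled \cite{bh} gave an approximation scheme for every kernel when the centers are chosen freely in Euclidean space of constant dimension.

More is known about minimizing the sum of distances. The threshold for metric $k$-median is $1+2/e$. The lower bound is from \cite{gk,jms}, and it was matched first in fixed-parameter time \cite{fpt} and recently in polynomial time \cite{openai}. Byrka et al.\ \cite{byrka} give a rounding for all powers $p\ge1$ of the distance. These results do not transfer to \eqref{obj}, because a constant factor for the cost $m-F(A)$ says nothing when $\OPT$ is much smaller than $m$.

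Our rounding groups fractional mass into bundles, as Charikar and Li \cite{cl} do for $k$-median. The closest guarantees are those of Harris et al.\ \cite{harris}, where each client specifies one ball of fractional mass $x\le1$. One of their roundings hits each ball with probability $(1-1/e)x$. Another hits its ninefold enlargement with probability $x$, and nine improves to three if all masses or all radii are equal. For $x=1$ they obtain both kinds of guarantee together. We need one rounding that handles all radii and all masses at once, with enlargement exactly three.

On the side of speed, stochastic greedy \cite{lazier} takes time $O(nm\log\frac1\eps)$. Bateni et al.\ \cite{bem} solve coverage problems in near-linear time by sampling elements, given random access to adjacency lists, and they handle graded benefits by splitting each client into levels. We use the same sampling and splitting, but we must also find the adjacencies.

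\subsection{Kernels and Nearest Neighbor Methods}

Polynomially decaying kernels are known to be easier than the RBF kernel for density estimation \cite{bcis} and for linear algebra on kernel graphs \cite{acss}. When rows and columns are different point sets, hardness for the RBF kernel follows by scaling a closest pair instance until one entry dominates; see, for example, \cite{ssx}. That argument fails for summarization, where each point gives itself the largest possible benefit.

Our lower bound builds on two earlier ideas. One is the distributed PCP of Abboud et al.\ \cite{arw}, in the form given by Rubinstein \cite{rub}. The other is Rohatgi's observation \cite{roh} that Hitting Set can be solved by repeatedly finding partners for a constant fraction of the remaining sets.

\section{Guarantees for Bundle Rounding}

Let $B(i,r)=\{v\in V:\dist(i,v)\le r\}$ and $V_i(\tau)=\{v\in V:C_{iv}\ge\tau\}$. For a nonnegative vector $y$ on $V$, call $y(U)=\sum_{v\in U}y_v$ the \emph{mass} of $U$. The standard relaxation maximizes
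\begin{equation}\label{lp}
L(y)=\sum_{i\in I}\int_0^\infty\min\{1,y(V_i(\tau))\}\,d\tau
\end{equation}
over $y\in[0,1]^V$ of total mass $k$. This is a linear program, and its value is at least $\OPT$.

To round $y$, we grow balls around all clients at the same speed. Whenever a ball contains unclaimed mass $1/2$, that mass becomes a \emph{bundle}. We then select at most one candidate from each bundle. Algorithm~\ref{algo} in the appendix gives the details.

\begin{theorem}\label{main}
For every kernel with tail ratio $c$ and every metric, a deterministic polynomial-time algorithm finds a set $A$ with $|A|\le k$ and $F(A)\ge\rho(c)\,\OPT$.
\end{theorem}

\begin{proof}[Proof Sketch]
Balls of mass at most $1/2$ are hit often enough by any negatively correlated rounding. In a ball $B(i,r)$ of mass $x\in(1/2,1]$, all but $1/2$ of the mass belongs to bundles that lie inside $B(i,3r)$. If there are many such bundles, the larger ball is almost never missed. If there are few, they meet the smaller ball in large pieces, and negative correlation helps the smaller ball. Quantitatively,
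\[
\Pr[\text{hit }B(i,r)]\ \ge\ \Bigl(1-\frac1e\Bigr)x+\frac16\Pr[\text{miss }B(i,3r)].
\]
A shortfall from the target ratio at benefit level $\tau$ therefore forces a surplus at all levels below $c\tau$. The surplus covers the shortfall when $c/(1-c)\le1/6$. The full proof is in the appendix.
\end{proof}

The rounding meets the bound given by the classical reduction of \cite{gk,jms}.

\begin{proposition}\label{tight}
For every kernel with tail ratio $c$ and every $\eps>0$, it is NP-hard to approximate metric instances within $1-(1-c)/e+\eps$.
\end{proposition}

Hence the threshold is exactly $1-(1-c)/e$ for every $c\le1/7$. For the Cauchy kernel it is $1-8/(9e)\approx0.673$.

Greedy does not reach this value. Take $k$ clients, each with a private candidate at distance $r$ from it and $3.4r$ from the other clients, and let $b=f(3.4r)/f(r)$. For $j=1,\dots,k$, add a candidate that gives every client the benefit $(1-(1-b)(1-1/k)^j)f(r)$. For the Cauchy kernel and large $r$ and $k$, the added distances lie in $[1.2r,3.4r]$, so the distances extend to a metric. With unfavorable tie breaking, greedy picks the added candidates in order, and its ratio tends to $1-(1-3.4^{-2})/e<0.664$.

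Two cases remain open. For $c>1/7$ we only place the threshold between $1-6/(7e)$ and $1-(1-c)/e$. Also, Proposition~\ref{tight} uses general metrics with $I\ne V$, so a heavy-tailed kernel may allow a still better ratio on Euclidean or summarization instances.

\section{Guarantees for Hashing-Based Sparsification}

Now let the points lie in $\mathbb R^d$ with the Euclidean distance, and put $N=n+m$. We assume known upper and lower bounds, of ratio $\Delta$, on the nonzero distances. The notation $\widetilde O$ hides powers of $\log(N\Delta)$ and constants that depend on the fixed parameters.

\begin{theorem}\label{fast}
Fix a heavy-tailed kernel $f$, $\gamma>1$ and $\eps>0$, and let $\theta=\inf_r f(\gamma r)/f(r)$, which is positive. A randomized algorithm running in time $\widetilde O(Nd+Nk^{1/\gamma})$ returns a set $A$ with $|A|\le k$ and
\[
\E F(A)\ge\bigl(\theta^7\rho(c)-\eps\bigr)\OPT.
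\]
\end{theorem}

\begin{proof}[Proof Sketch]
We split each client into one demand per distance scale and sample the demands. A candidate with many sampled demands slightly beyond a given radius would by itself be worth more than $\OPT$, because the tail is heavy. This bounds the false collisions of LSH in terms of $k$. We set aside at most $\eps k$ candidates that serve many demands, after which every other candidate has $O(\log N)$ neighbors. A random swap process solves the relaxation on this sparse graph, and a second use of LSH builds the bundles.
\end{proof}

The theorem has two uses. For large $\gamma$, it gives a constant factor in time arbitrarily close to linear. If $\theta\to1$ as $\gamma\to1$, it gives the ratio $\rho(c)-\eps$ in truly subquadratic time for all $k$. The Cauchy kernel, with $\theta=\gamma^{-2}$, is an example. In the second use the saving in the exponent is small, and we have not optimized it.

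Adding a small constant to a kernel makes it heavy-tailed. This gives an additive guarantee that applies to the RBF kernel as well.

\begin{corollary}\label{additive}
For every continuous kernel and every $\eps>0$ there is a $\delta>0$ such that a set $A$ with $|A|\le k$ and $\E F(A)\ge(1-1/e)\OPT-\eps m$ can be found in time $\widetilde O(Nd+Nk^{1-\delta})$.
\end{corollary}

\section{Lower Bounds for Light-Tailed Similarities}

For light-tailed kernels, the additive error in Corollary~\ref{additive} cannot be removed. We prove this under the following conjecture of Abboud, Vassilevska Williams and Wang \cite{avw}, taken for randomized algorithms as in \cite{roh}.

\begin{definition}
In the \emph{Hitting Set} problem we are given two lists of $\nu$ subsets of a universe of size $K\log\nu$. We must decide whether some set in the first list intersects every set in the second. The \emph{Hitting Set Conjecture} says that there is no $\delta>0$ for which this can be done in time $O(\nu^{2-\delta})$ for every constant $K$.
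\end{definition}

\begin{theorem}\label{hard}
Consider summarization instances of $n$ points in $\mathbb R^d$. Let the benefit be either a fixed light-tailed kernel of the Euclidean distance, or the dot product of nonnegative unit vectors (which is also their cosine similarity).
\begin{enumerate}
\item[(a)] Assume the Hitting Set Conjecture, and fix $\alpha,\delta,\kappa\in(0,1)$. No algorithm running in time $nk^{1-\delta}\poly(d)$ achieves $\E F(A)\ge\alpha\,\OPT$, even for $k=\lfloor n^\kappa\rfloor$ and $d=(\log n)^{O(1)}$.
\item[(b)] For every $\eps>0$, approximation within $1-1/e+\eps$ is NP-hard.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
The distributed PCP turns disjointness into a small constant gap in distance. At a suitable scale, a light tail turns this into an arbitrarily large gap in benefit. We replicate the points of the first list and move the replicas in nearly orthogonal directions. The replicas then dominate the objective but are poor representatives of one another. A good summary must therefore contain disjoint partners for a constant fraction of them. We remove these and repeat. Part (b) applies the same embedding to maximum coverage.
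\end{proof}

Taking $\kappa$ close to one in part (a) rules out time $n^{2-\delta}\poly(d)$ for every $\delta>0$. The hard instances have $\Delta\le\poly(n)$, so Theorems~\ref{main}, \ref{fast} and \ref{hard} classify all kernels.

\begin{corollary}
Assume $\mathrm P\ne\mathrm{NP}$ and the Hitting Set Conjecture. For a kernel $f$ and Euclidean summarization instances with $\Delta\le\poly(n)$, the following are equivalent.
\begin{enumerate}
\item The kernel is heavy-tailed.
\item Some constant ratio above $1-1/e$ is achievable in polynomial time.
\item Some constant ratio is achievable in time $n^{2-\delta}\poly(d)$ for some $\delta>0$.
\item For every $\sigma>0$, some constant ratio is achievable in time $\widetilde O(nd+nk^\sigma)$.
\end{enumerate}
\end{corollary}

\section{Appendix: Pseudocode}

We allow a candidate to be split into copies at the same location that share its mass. This changes neither $L(y)$ nor $\OPT$.

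\begin{algorithm}[H]
\caption{Bundle rounding}\label{algo}
\begin{algorithmic}
\State $y\gets$ a maximizer of \eqref{lp}
\ForAll{pairs $(i,r)$ with $r=\dist(i,v)$ for some $v\in V$, in order of increasing $r$}
  \While{the unbundled part of $B(i,r)$ has mass at least $1/2$}
    \State make a bundle of mass exactly $1/2$ from it, splitting one candidate if needed
  \EndWhile
\EndFor
\State call each bundle, and each unbundled candidate, an \emph{item}
\State in each item $J$, draw a representative $v$ with probability $y_v/y(J)$
\State select $k$ items by pipage rounding of the masses $y(J)$
\State return the representatives of the selected items
\end{algorithmic}
\end{algorithm}

\section{Appendix: Full Proofs}

\subsection{Proof of Theorem \ref{main}}

Discard candidates of mass zero. For $\lambda\ge1$, a \emph{$\lambda$-bundling} of $y$ is a family of disjoint sets of mass $1/2$, called bundles, with the following property. For all $i$ and $r$, the members of $B(i,r)$ that do not belong to a bundle contained in $B(i,\lambda r)$ have total mass at most $1/2$. With items as in Algorithm~\ref{algo}, define
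\[
\pi(U)=\prod_{\text{items }J}\bigl(1-y(J\cap U)\bigr),
\qquad
\Psi=\sum_{i\in I}\int_0^1\bigl(1-\pi(V_i(\tau))\bigr)\,d\tau .
\]
The function $\pi$ is nonincreasing in $U$, and $\pi(U)\le e^{-y(U)}$. We need two lemmas about $\lambda$-bundlings, proved in the next two subsections.

\begin{lemma}\label{ball}
If $x=\min\{1,y(B(i,r))\}>1/2$, then
\[
1-\pi(B(i,r))\ge\Bigl(1-\frac1e\Bigr)x+\frac16\,\pi(B(i,\lambda r)).
\]
\end{lemma}

\begin{lemma}\label{levels}
If $c'\ge0$ and $f(\lambda r)\ge c'f(r)$ for all $r$, then $\Psi\ge\rho(c')L(y)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
Algorithm~\ref{algo} creates at most $2k$ bundles. Just after it processes $(i,r)$, the unbundled mass in $B(i,r)$ is below $1/2$. Every bundle that exists at that time has diameter at most $2r$, so those that meet $B(i,r)$ lie inside $B(i,3r)$. Any other nonempty ball around $i$ equals a processed ball of smaller radius. We therefore have a $3$-bundling, and Lemma~\ref{levels} gives $\Psi\ge\rho(c)\OPT$.

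It remains to carry out the last steps deterministically. Suppose that the representatives are drawn independently, and that each item $J$ is selected independently with probability $z_J=y(J)$. A set $U$ is then missed with probability exactly $\pi(U)$, so the expected value of $F$ is $\Psi$. The same product formula computes this expectation after some representatives have been fixed. We can thus fix them one at a time without decreasing it.

The expectation is now a nonnegative combination of terms $1-\prod_J(1-z_J)$, each product being over some set of items. Each term is convex along any line on which two coordinates vary with constant sum. As in pipage rounding \cite{as}, take two fractional coordinates and move along this line to the better endpoint, where one of them is integral. Since $\sum_Jz_J=k$, repeating this ends with $k$ items whose representatives have value at least $\Psi$.
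\end{proof}

\subsection{Proof of Lemma \ref{ball}}

\begin{proof}
Suppose that $t$ bundles lie inside $B(i,\lambda r)$ and meet $B(i,r)$, and that they meet it in masses $p_1,\dots,p_t$. The rest of $B(i,r)$ has mass $u\le1/2$ and belongs to other items. Since $x>1/2$, we have $t\ge1$. Put $p=x-u$, so that $p\le\sum_jp_j$. By the AM--GM inequality and the definition of $\pi$,
\[
\pi(B(i,r))\le e^{-u}(1-p/t)^t,\qquad \pi(B(i,\lambda r))\le e^{-u}2^{-t}.
\]
It therefore suffices to prove
\begin{equation}\label{key}
e^{-u}\Bigl[(1-p/t)^t+\tfrac16 2^{-t}\Bigr]\le1-\Bigl(1-\frac1e\Bigr)(u+p)
\qquad\text{for }\tfrac12-u\le p\le1-u .
\end{equation}
The left side is convex in $p$ and the right side is linear, so we check the two endpoints.

At $p=1/2-u$, the right side exceeds $0.68$. For $t=1$, the left side is at most $e^{-u}e^{-p+1/12}=e^{-5/12}<0.66$. For $t\ge2$, it is at most $e^{-1/2}+1/24<0.65$.

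At $p=1-u$, we have $p\in[1/2,1]$, and \eqref{key} becomes
\[
D_t(p):=e^{-p}-(1-p/t)^t\ \ge\ \tfrac16 2^{-t}.
\]
The derivative $D_t'(p)=(1-p/t)^{t-1}-e^{-p}$ is nonnegative on $[0,1]$. This is clear for $t=1$, and for $t\ge2$ it follows from $\ln(1-p/t)\ge-p/(t-p)\ge-p/(t-1)$. So we may take $p=1/2$. We have $D_1(1/2)>0.106>1/12$ and $D_2(1/2)>0.044>1/24$. For $t\ge3$, the bound $t\ln(1-\frac1{2t})\le-\frac12-\frac1{8t}$ gives
\[
D_t(1/2)\ge e^{-1/2}\bigl(1-e^{-1/(8t)}\bigr)\ge\frac{e^{-1/2}}{8t+1}\ge\tfrac16 2^{-t}.
\]
The last step uses $6e^{-1/2}>3.6$ and $3.6\cdot2^t\ge8t+1$ for $t\ge3$.
\end{proof}

\subsection{Proof of Lemma \ref{levels}}

\begin{proof}
We may assume $c'\le1/7$. Put $\rho=\rho(c')$ and $\beta=c'/(1-c')\le1/6$. Fix a client $i$, and for $\tau\in(0,1]$ let
\[
x(\tau)=\min\{1,y(V_i(\tau))\},\qquad g(\tau)=1-\pi(V_i(\tau))-\rho\,x(\tau).
\]
We show that $\int_0^1g\ge0$. We always have $g\ge1-e^{-x}-\rho x$. This settles the case $c'=0$, so assume $c'>0$. It also shows that $g\ge0$ when $x\le1/2$, because then $1-e^{-x}\ge\frac34x\ge\rho x$.

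Suppose $g(\tau)<0$, and let $r$ be the largest distance from $i$ to a member of $V_i(\tau)$. Then $V_i(\tau)=B(i,r)$ and $f(r)\ge\tau$. Write $Q=\pi(B(i,\lambda r))$. By Lemma~\ref{ball},
\[
-g(\tau)\le\frac{c'}{e}x(\tau)-\frac Q6\le\frac{c'}e-\beta Q .
\]
For $\tau'\le c'\tau$ we have $f(\lambda r)\ge\tau'$, so $V_i(\tau')\supseteq B(i,\lambda r)$. Hence $g(\tau')\ge1-Q-\rho=(1-c')/e-Q$. Multiplying by $\beta$ and comparing the two bounds gives
\begin{equation}\label{refund}
\beta\,g(\tau')\ge-g(\tau)\qquad\text{whenever }g(\tau)<0\text{ and }0<\tau'\le c'\tau .
\end{equation}

Take $z>0$ such that the set $\{g<-z\}$ is nonempty, and let $\tau^*$ be its supremum. By \eqref{refund}, $g>z/\beta$ on all of $(0,c'\tau^*)$. In particular, $\{g<-z\}\subseteq[c'\tau^*,\tau^*]$. In terms of Lebesgue measure,
\[
|\{g<-z\}|\le(1-c')\tau^*=\frac{c'\tau^*}{\beta}\le\frac1\beta\,|\{g>z/\beta\}| .
\]
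Integrating over $z>0$ gives $\int\max\{-g,0\}\le\int\max\{g,0\}$. Summing over clients proves the lemma.
\end{proof}

\subsection{Proof of Proposition \ref{tight}}

We use Feige's theorem \cite[Section 5]{feige} in the following form. For each $\eps>0$ there is a constant $q$ such that, for set systems in which every element lies in at most $q$ sets, it is NP-hard to distinguish two cases:
\begin{itemize}
\item some $k$ sets cover all elements;
\item any $k$ sets cover at most a $1-1/e+\eps$ fraction of the elements.
\end{itemize}
The bound $q$ is needed only for Theorem~\ref{hard}(b). It holds in Feige's construction because an element lies in at most one set for each pair of a prover and an answer, and the number of such pairs depends only on $\eps$.

\begin{proof}
Choose $r>0$ with $f(r)>0$ and $f(3r)\le(c+\eps)f(r)$. By left-continuity, $r$ can be taken rational. Let the clients be the elements and the candidates be the sets. Put an element at distance $r$ from the sets that contain it and $3r$ from the other sets. Put any two clients, and any two candidates, at distance $2r$. This is a metric. In the first case $\OPT=mf(r)$. In the second case $\OPT\le mf(r)\,(1-1/e+\eps+(c+\eps)/e)$. Rescaling $\eps$ finishes the proof.
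\end{proof}

\subsection{Proof of Theorem \ref{fast}}

We use the following variant of the LSH data structure \cite{im}, proved in the next subsection.

\begin{lemma}\label{lsh}
Fix $\gamma>1$ and $p\ge0$. Let $X$ and $Q$ be lists of $O(N)$ points in $\ell_1$ of dimension $O(\log N)$, where $X$ may be random. Let $r\ge0$ and $K\ge2$. If $r>0$, assume that for all $q\in Q$ and $s\ge1$, the expected number of points of $X$ within distance $sr$ of $q$ is at most $Ks^p$. There is a data structure that supports deletions from $X$ and one query for each $q\in Q$, with these properties.
\begin{enumerate}
\item A query reports, one at a time, distinct undeleted points within distance $\gamma r$ of $q$. It may be stopped early.
\item With probability at least $1-(N\Delta)^{-2}$, every query that is run to the end reports all undeleted points within distance $r$.
\item The expected total time is $\widetilde O(K^{1/\gamma}N)$, plus $\widetilde O(K^{1/\gamma})$ per reported point.
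\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{fast}]
We prove the ratio $\theta^7\rho(c)-O(\eps)$ for small $\eps$, which suffices. We may assume that $N$ is large. Let $b\ge1/\eps$ be an even integer constant and put $h=b^2$.

\medskip\noindent\emph{Step 0: preparation.}
Multiply the points by a suitably scaled Gaussian matrix with $O(\log N)$ rows. With probability at least $1-1/N$, every $\ell_1$ distance between images is between $1$ and $\gamma$ times the original distance; this is the standard embedding of $\ell_2$ into $\ell_1$ (see \cite{im}). Each benefit is thereby multiplied by a number in $[\theta,1]$. It is now enough to obtain the ratio $\theta^6\rho(c)-O(\eps)$ on the $\ell_1$ instance, to which all notation refers from here on. Let $O$ be an optimal set of size $k$.

Rescale the distances and the argument of $f$, and enlarge $\Delta$ by a factor $\gamma$, so that nonzero distances lie in $[1,\Delta]$. With $p=\log_3(1/c)$ we have
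\begin{equation}\label{polytail}
f(sr)\ge c\,s^{-p}f(r)\qquad\text{for all }s\ge1 .
\end{equation}
Since $\OPT$ lies in $[1,m]$ or in $[f(\Delta),mf(1)]$, a list of $O(\log(N\Delta))$ guesses contains a value $M\in[\OPT,2\,\OPT]$. We analyze Steps 1--4 for this $M$.

\medskip\noindent\emph{Step 1: sampling.}
Let $r_0=0$ and $r_\ell=\gamma^{\ell-1}$ for $1\le\ell\le\bar\ell$, where $\bar\ell$ is the first index with $r_{\bar\ell}\ge\Delta$. Every distance $z$ has an index $\ell$ with $z\le r_\ell\le\gamma z$. Put $w_\ell=f(r_\ell)-f(r_{\ell+1})$ for $\ell<\bar\ell$, and $w_{\bar\ell}=f(r_{\bar\ell})$. A \emph{demand} is a pair $(i,\ell)$, and its weight is $w_\ell$. For a multiset $Y$ of candidates, let
\[
H^-(Y)=\sum_{(i,\ell)}w_\ell\min\Bigl\{1,\frac{|Y\cap B(i,r_\ell)|}h\Bigr\},
\]
and define $H^+(Y)$ in the same way with radius $\gamma r_\ell$.

These are the values of \eqref{lp} at $y=Y/h$ for two modified benefit matrices. The entries of the first are $\sum_{\ell:\,r_\ell\ge\dist(i,v)}w_\ell\ge\theta C_{iv}$. The entries of the second are $\sum_{\ell:\,\gamma r_\ell\ge\dist(i,v)}w_\ell\le C_{iv}/\theta$. Writing $hO$ for $h$ copies of $O$, we get
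\begin{equation}\label{sandwich}
H^-(hO)\ge\theta\,\OPT,\qquad H^-(Y)\le H^+(Y)\le L(Y/h)/\theta .
\end{equation}
If $y$ has total mass at most $2k$, then $k$ independent draws from $y/(2k)$ give a set of expected value at least $(1-1/e)L(y/2)\ge L(y)/4$. So $L(y)\le4\,\OPT$, and $H^+(Y)\le4M/\theta$ whenever $|Y|\le2hk$.

Let $T=\theta\eps^2M/(100hk\ln N)$. Keep each demand independently with probability $\min\{1,w_\ell/T\}$, and give it the new weight $\max\{w_\ell,T\}$. Let $\widehat H^\pm$ be the resulting unbiased estimates of $H^\pm$. Their random terms lie in $[0,T]$. For $|Y|\le2hk$, Bernstein's inequality bounds the probability of an error above $\eps M$ by $2\exp(-\theta\eps^2M/(9T))\le2N^{-11hk}$. There are at most $N^{2hk}$ such multisets. So with probability at least $1-1/N$,
\begin{equation}\label{uniform}
|\widehat H^\pm(Y)-H^\pm(Y)|\le\eps M\qquad\text{for all }|Y|\le2hk .
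\end{equation}

\medskip\noindent\emph{Step 2: sparsification.}
For each $\ell$, apply Lemma~\ref{lsh} with $r=r_\ell$, with $Q=V$, and with $X$ the clients of the kept demands of level $\ell$. To check its hypothesis, note that at most $\OPT/f(sr_\ell)$ clients lie within distance $sr_\ell$ of a candidate $v$, because $F(\{v\})\le\OPT$. Each is kept with probability at most $f(r_\ell)/T$. By \eqref{polytail}, we may take $K=M/(cT)=O(k\log N)$.

Go through the candidates $v$ in any order, and run the query for $v$ to the end at every level. If the reported demands have total new weight at least $5M/(\theta\eps k)$, add $v$ to a set $\Gamma$, delete these demands, and put $S_v=\emptyset$. Otherwise store them as the list $S_v$. At the end, remove all deleted demands from the lists. The set $\Gamma$ plays the role of the covering set in \cite{lwd}, and this way of pruning large sets is familiar from streaming set cover \cite{akl}.

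Every new weight is at least $T$, so $|S_v|=O(\log N)$. A demand is deleted only once. Hence $\widetilde O(N)$ points are reported, and the expected time is $\widetilde O(Nk^{1/\gamma})$.

Assume that \eqref{uniform} holds and that no query misses a point. Then $|\Gamma|\le\eps k$. Otherwise, $h$ copies of the first $\lfloor\eps k\rfloor+1\le k$ members of $\Gamma$ would have $\widehat H^+>5M/\theta$, contradicting \eqref{uniform}. (The algorithm abandons the guess if $|\Gamma|>\eps k$.) Let $W_\Gamma$ be the new weight of the deleted demands, and let $W_O$ be that of $S_O=\bigcup_{o\in O}S_o$. A kept demand $(i,\ell)$ with $\dist(i,o)\le r_\ell$ for some $o\in O$ is either deleted or in $S_o$. Therefore
\begin{equation}\label{residual}
W_\Gamma+W_O\ge\widehat H^-(hO)\ge\theta\,\OPT-\eps M .
\end{equation}

\medskip\noindent\emph{Step 3: solving the relaxation.}
We combine the sampling rule of stochastic greedy \cite{lazier} with local search on an auxiliary potential, in the spirit of \cite{fw}. For $j\ge-1$ let $s_j=\min\{1,\max\{0,h-j\}/b\}$, and let $\psi(j)=s_0+\dots+s_{j-1}$. Then $\psi$ is concave, $\psi(j)\le\min\{j,h\}$, and $\psi(h)\ge h-b$. Define
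\[
\Phi(Y)=\sum_a\widehat w_a\,\psi(j_a).
\]
Here $a$ ranges over the kept, undeleted demands, $\widehat w_a$ is the new weight, and $j_a$ counts the members $v$ of $Y$ with $a\in S_v$.

Start from any multiset $Y$ of size $hk$, and repeat the following step $\lceil hk\ln(1/\eps)\rceil$ times. Draw $\lceil(n/k)\ln(1/\eps)\rceil$ candidates independently and uniformly. Find the one whose addition to $Y$ would increase $\Phi$ most, and let it replace a uniformly random member of $Y$. By maintaining the counts $j_a$, all steps together take time $\widetilde O(N)$.

With probability at least $1-\eps$ the draw contains a member of $O$, and the first such member is uniform on $O$. So the expected gain from the addition is at least $\frac{1-\eps}k\sum_{a\in S_O}\widehat w_as_{j_a}$. The expected loss from the removal is $\frac1{hk}\sum_a\widehat w_aj_as_{j_a-1}$. By concavity, the swap changes $\Phi$ by at least the gain minus the loss. If $Y^+$ is the next multiset, then
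\[
hk\bigl(\E[\Phi(Y^+)\mid Y]-\Phi(Y)\bigr)+\Phi(Y)\ge\sum_a\widehat w_a\bigl(\psi(j_a)-j_as_{j_a-1}\bigr)+(1-\eps)h\sum_{a\in S_O}\widehat w_as_{j_a}.
\]
Concavity gives $\psi(j)-js_{j-1}\ge0$. Together with $s_j\ge s_{j-1}-1/b$, it also gives
\[
\psi(j)-js_{j-1}+hs_j\ge\psi(j)+(h-j)s_{j-1}-b\ge\psi(h)-b\ge(1-2\eps)h .
\]
So the right side of the previous display is at least $(1-3\eps)hW_O$. Solving the recurrence, the final multiset satisfies $\E\Phi(Y)\ge(1-4\eps)hW_O$.

Let $Y'$ consist of $Y$ and $h$ copies of $\Gamma$, and let $y=Y'/h$. Then $\widehat H^+(Y')\ge W_\Gamma+\Phi(Y)/h$. By \eqref{sandwich}, \eqref{uniform} and \eqref{residual},
\[
\E L(y)\ge(\theta^2-O(\eps))\,\OPT .
\]

\medskip\noindent\emph{Step 4: rounding.}
Treat the members of $Y'$ as distinct copies of mass $1/h$. For $\ell=0,1,\dots,\bar\ell$ in order, apply Lemma~\ref{lsh} to the unbundled copies, with $r=r_\ell$, $Q=I$ and $K=2hk$. Run each query to the end. Each time a query has reported $h/2$ further copies, make them a bundle and delete them. Each level has $O(N)$ reports, so the expected time is $\widetilde O(Nk^{1/\gamma})$.

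Let $z$ be the distance from a client $i$ to a candidate, and choose $\ell$ with $z\le r_\ell\le\gamma z$. Unless a query misses a point, the unbundled mass in $B(i,z)$ is below $1/2$ after the query for $i$ at level $\ell$. All bundles that exist then have diameter at most $2\gamma r_\ell\le2\gamma^2z$. So we have a $3\gamma^2$-bundling. As $f(3\gamma^2r)\ge c\theta^2f(r)$, Lemma~\ref{levels} gives
\[
\Psi\ge\rho(c\theta^2)L(y)\ge\theta^2\rho(c)L(y).
\]

Draw the representatives independently, and select items by Srinivasan's dependent rounding \cite{srin}. This takes linear time and selects exactly $k+|\Gamma|$ items. It misses any fixed family $\mathcal J$ of items with probability at most $\prod_{J\in\mathcal J}(1-y(J))$. Averaging over the representatives, a set $U$ is missed with probability at most $\pi(U)$, so the expected value is at least $\Psi$. Finally, keep $k$ of the selected items uniformly at random. Each client keeps its best representative with probability at least $1-\eps$.

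\medskip\noindent\emph{Step 5: choosing a guess.}
Run Steps 1--4 for every guess, and abandon any run that exceeds $1/\eps$ times the expected time bound. For the correct guess, all failure events together have probability $O(\eps)$. Since $L(y)\le4\,\OPT$, they cost $O(\eps)\OPT$ in expectation. That run therefore returns a set of expected value at least $(\theta^4\rho(c)-O(\eps))\OPT$.

For each returned set $A$ and each level, apply Lemma~\ref{lsh} with $X=A$, $Q=I$ and $K=2k$, stopping each query at its first report. For each client, this finds a member of $A$ within $\gamma^2$ times the distance to the nearest one. We obtain an estimate of $F(A)$ in $[\theta^2F(A),F(A)]$. We impose the same kind of time limit here and output the set with the largest estimate. Its expected value is at least $(\theta^6\rho(c)-O(\eps))\OPT$.
\end{proof}

\subsection{Proof of Lemma \ref{lsh}}

\begin{proof}
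If $r=0$, group equal points by sorting. Otherwise, cut each coordinate axis at the points of an independent Poisson process of rate $\ln K/(\gamma r)$, and hash each point to its cell. This is a form of random binning \cite{rr}. Two points at distance $z$ collide with probability $K^{-z/(\gamma r)}$. One table can be built in time $\widetilde O(N)$, by sorting each coordinate and deciding independently whether each gap is cut.

Build $O(K^{1/\gamma}\log(N\Delta))$ tables, with doubly linked buckets to allow deletions. A query scans its buckets and skips points that are farther than $\gamma r$ or already reported. A pair within distance $r$ collides in each table with probability at least $K^{-1/\gamma}$. A union bound over all pairs gives the second property.

In one table, the expected number of points of the original $X$ that collide with $q$ and are farther than $\gamma r$ is at most
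\[
\sum_{s=1}^\infty K\bigl((s+1)\gamma\bigr)^pK^{-s}=O(1).
\]
Deletions can only lower this number, however they are chosen. Each reported or deleted point costs $\widetilde O(1)$ per table. This gives the time bound.
\end{proof}

\subsection{Proof of Corollary \ref{additive}}

\begin{proof}
The kernel $\tilde f=(1-\eps)f+\eps$ is heavy-tailed, and its objective $\tilde F$ satisfies $F\le\tilde F\le F+\eps m$. The function $t\mapsto f(e^t)$ is bounded, monotone and continuous, hence uniformly continuous. Since $\tilde f\ge\eps$, it follows that $\inf_r\tilde f(\gamma r)/\tilde f(r)\to1$ as $\gamma\to1$. For a suitable $\gamma>1$, Theorem~\ref{fast} gives $\E\tilde F(A)\ge(1-1/e-\eps)\OPT$. As $\OPT\le m$, we get $\E F(A)\ge(1-1/e)\OPT-2\eps m$. Now rescale $\eps$.
\end{proof}

\subsection{Proof of Theorem \ref{hard}}

Both parts use the following embedding, which is proved in the last subsection.

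\begin{lemma}\label{embed}
Fix a benefit function as in Theorem~\ref{hard}, an integer $q\ge1$, and $\Lambda\ge2$. There is a constant $W\ge1$ with the following property. Let $X$ and $Z$ be lists of vectors in $\{0,1\}^D$, and let $R\le D$ be a positive integer. Suppose that every vector has at most $qR$ ones, that $\langle x,z\rangle\le R$ for all $x\in X$ and $z\in Z$, and that $k\le|Z|\le|X|/(2\Lambda W)$.

Then each list entry can be mapped to a point, with time per point and dimension both $\poly(D,\log|X|)$, so that the resulting summarization instance satisfies
\begin{align*}
F(A)/\tau&\ge\#\{x\in X:\langle x,z\rangle=R\text{ for some }z\in A\cap Z\},\\
F(A)/\tau&\le\#\{x\in X:\langle x,z\rangle>R/2\text{ for some }z\in A\cap Z\}+2|X|/\Lambda
\end{align*}
for some $\tau>0$ and all $A$ with $|A|\le k$.
\end{lemma}

We also use \cite[Theorem 3.1]{rub}. For $2\le t\le u$, it gives a computationally efficient protocol for deciding whether subsets of $\{1,\dots,u\}$ held by Alice and Bob are disjoint. Merlin sends Alice $O(u\log t/t)$ bits. Alice and Bob toss $O(\log u)$ shared coins. Bob sends Alice $O(t\log t)$ bits, and she accepts or rejects. If the sets are disjoint, some message of Merlin makes her always accept. Otherwise she accepts with probability at most $1/2$, whatever Merlin sends.

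\begin{proof}[Proof of part (a)]
Suppose that such an algorithm exists. Take a Hitting Set instance with lists $\mathcal A$ and $\mathcal B$ of length $\nu$ and universe size $K\log\nu$. We must decide whether every $a\in\mathcal A$ has a \emph{partner}, meaning a set in $\mathcal B$ that is disjoint from it.

Let $\xi=\min\{\kappa\delta,1-\kappa\}/2$. Choose the constant $t$ so that Merlin has at most $\nu^\xi$ possible messages. Bob then has a constant number $q$ of possible messages, and there are $R=(\log\nu)^{O(1)}$ coin sequences. Index $D=qR$ coordinates by pairs of a coin sequence and a message of Bob. For $a\in\mathcal A$, let $x_a$ mark the message that Bob, holding $a$, sends on each coin sequence. For $b\in\mathcal B$ and a message $\mu$ of Merlin, let $z_{b,\mu}$ mark the pairs on which Alice, holding $b$, accepts. The acceptance probability is $\langle x_a,z_{b,\mu}\rangle/R$. So the inner product equals $R$ for some $\mu$ if $b$ is a partner of $a$, and is at most $R/2$ for all $\mu$ otherwise.

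Let $\Lambda=4/\alpha$, take $W$ from Lemma~\ref{embed}, and put
\[
n=\lceil8\Lambda W\nu^{1+\xi}\rceil,\qquad k=\lfloor n^\kappa\rfloor,\qquad j=\lfloor(n-\nu^{1+\xi})/k\rfloor .
\]
For large $\nu$ we have $k\le\nu$, because $\kappa(1+\xi)<1$. Let $Z$ list all vectors $z_{b,\mu}$, padded by repetitions to length $n-jk$. Then $k\le|Z|\le2\nu^{1+\xi}$ and $jk\ge2\Lambda W|Z|$.

Split $\mathcal A$ into $\lceil\nu/k\rceil$ groups of size at most $k$. For each group, let $U$ be the set of its members for which no partner has been found yet. Repeat the following round $\lceil(8/\alpha)\ln\nu\rceil$ times, or until $U$ is empty.
\begin{enumerate}
\item Form a list of length $k$ in which each $x_a$ with $a\in U$ appears $\lfloor k/|U|\rfloor$ or $\lceil k/|U|\rceil$ times. Let $X$ consist of $j$ copies of this list.
\item Apply Lemma~\ref{embed}, and run the algorithm on the resulting $n$ points to get a set $A$.
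\item Test every $a\in U$ against every $b$ with some $z_{b,\mu}\in A$. Remove $a$ from $U$ if a partner is found.
\end{enumerate}
Report that every set has a partner if and only if all the sets $U$ become empty.

A set without a partner is never removed. Suppose instead that every set has a partner. Since $|U|\le k$, we have $\OPT\ge\tau|X|$ in every round. By the upper bound of Lemma~\ref{embed}, the sets removed in a round account for at least $(\alpha-2/\Lambda)|X|=\alpha|X|/2$ entries of $X$ in expectation. One set accounts for at most $2|X|/|U|$ entries. So each round removes at least an $\alpha/4$ fraction of $U$ in expectation. The expected number of sets left over all groups is at most $\nu\cdot\nu^{-2}$, so the answer is correct with probability at least $1-1/\nu$.

Up to polylogarithmic factors, the running time is
\[
\frac\nu k\bigl(nk^{1-\delta}+k^2\bigr)=O\bigl(\nu^{2+\xi-\kappa\delta}+\nu^{1+\kappa+\xi}\bigr)=O(\nu^{2-\xi}).
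\]
Since $\xi$ does not depend on $K$, this contradicts the conjecture.
\end{proof}

\begin{proof}[Proof of part (b)]
Take the set system from Feige's theorem. Let $Z$ consist of one standard basis vector for each set. Let $X$ consist of the incidence vectors of the elements, all repeated equally often so that $|X|\ge2\Lambda W|Z|$. Apply Lemma~\ref{embed} with $R=1$ and $\Lambda=2/\eps$. In the first case $\OPT\ge\tau|X|$, and in the second $\OPT\le(1-1/e+2\eps)\tau|X|$.
\end{proof}

\subsection{Proof of Lemma \ref{embed}}

\begin{proof}
We construct points whose benefits are at most $1$ and have the following properties, for some $\tau\ge1/W$.
\begin{enumerate}
\item[(i)] The benefit between $x\in X$ and $z\in Z$ is at most $\tau$. It equals $\tau$ if $\langle x,z\rangle=R$, and is at most $\tau/\Lambda$ if $\langle x,z\rangle\le R/2$.
\item[(ii)] The benefit between two different entries of $X$ is at most $\tau/\Lambda$.
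\end{enumerate}
The lower bound on $F(A)$ is then immediate. For the upper bound, the clients in $Z\cup A$ contribute at most $2|Z|\le\tau|X|/\Lambda$ in total. Any other client contributes at most $\tau$ if it is counted in the bound, and at most $\tau/\Lambda$ if it is not.

Let $w=qR$. By padding $X$ and $Z$ on separate new coordinates, we may assume that every vector has exactly $w$ ones. Given a constant $\zeta>0$, we assign a \emph{tag} $t_x$ to each entry of $X$ as follows. Let $a=\lceil\log_2|X|\rceil$, and take a prime $P=O(a/\zeta)$ with $P\ge a/\zeta$. Assign distinct polynomials of degree at most $a$ over $\mathbb F_P$ to the entries, and let $t_x\in\{0,1\}^{P^2}$ indicate the graph of the polynomial. Each tag has $P$ ones, and two tags share at most $\zeta P$ of them.

\medskip\noindent\emph{Light-tailed kernels.}
Take $\zeta=1/4$. Map $x$ to $P$ copies of $x$ followed by $4w$ copies of $t_x$. Map $z$ to $P$ copies of $z$ followed by zeros. In units of $wP$, the squared distance between $x$ and $z$ is $6-2\langle x,z\rangle/w$, and that between two entries of $X$ is at least $6$.

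Call $6-2/q$ the squared \emph{base distance}. No pair $(x,z)$ is closer than the base distance, and pairs with $\langle x,z\rangle=R$ attain it. All pairs that need benefit at most $\tau/\Lambda$ are farther by a factor of at least $\eta^2$, where
\[
\eta=\Bigl(\frac{6-1/q}{6-2/q}\Bigr)^{1/4}>1 .
\]
There is an $r>0$ with $f(\eta r)<f(r)/\Lambda$, since otherwise iterating would give $c>0$. Scale the points by a rational number so that the base distance lies in $[r/\eta,r]$. Let $\tau$ be the value of $f$ at the base distance, and let $W=1/f(r)$. Then $\tau\ge f(r)$, and the far pairs are at distance at least $\eta r$. This proves (i) and (ii).

\medskip\noindent\emph{Dot products.}
Let $s=\lceil\log_2\Lambda\rceil$. Let $\hat x$, $\hat z$ and $\hat t_x$ be the normalizations of $x^{\otimes s}$, $z^{\otimes s}$ and $t_x$. Choose a constant $0<\omega\le q^{-s}/(2\Lambda)$ and take $\zeta=\omega^2$. Map
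\[
x\mapsto\bigl(\omega\hat x,\sqrt{1-\omega^2}\,\hat t_x\bigr),\qquad z\mapsto(\hat z,0).
\]
These are nonnegative unit vectors. The benefit between $x$ and $z$ is $\omega(\langle x,z\rangle/w)^s$, which gives (i) with $\tau=\omega q^{-s}$ and $W=1/\tau$. The benefit between two entries of $X$ is at most $\omega^2+\zeta=2\omega^2\le\tau/\Lambda$, which gives (ii). To make all coordinates rational, repeat coordinates until the numbers of ones are perfect squares, and choose $\omega$ so that both $\omega$ and $\sqrt{1-\omega^2}$ are rational.
\end{proof}

\end{document}
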